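# Buffer Gain in Computation Offloading to a Dynamically Loaded Helper: A Sharp Bound and a Deadline Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge helper with an intermittently available CPU can keep receiving offloaded data while it is busy, provided that it has a buffer. Buffering carries a risk, however, since data still waiting in the last slot must be computed by the user at once. In this paper, we ask how much energy the buffer can save in the model of Tao, You, Zhang and Huang, and how long the deadline must be before the saving appears. Let $G$ be the ratio of the minimum expected energies without and with a buffer. For a $K$-slot deadline and busy-to-busy probability $q$, put $\varepsilon=(q^{-(K-1)/2}-1)/K$. We prove that $G\le(1+6\varepsilon)^2$ for every buffer size and every finite-valued channel process independent of the helper. If the helper states are non-negatively correlated, the constant 6 improves to 3, which is best possible. For every $K$ and $q$, the worst-case gain is at least $(1+\varepsilon)^2$. Next, we consider stationary operation with a fixed ergodic two-state channel, a fixed idle probability, and a growing busy-period length $B=1/\ln(1/q)$. The gain then emerges at the threshold $K\sim2B\ln B$. We find its limit in closed form, both for large buffers and for buffers on the scale of one busy period's traffic, and give simple policies that approach it.

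## I. Introduction

Computation offloading lets a small device save energy by sending part of a task to a nearby helper. An *opportunistic* helper computes for the user only when its own primary task leaves the CPU idle. Transmission energy is convex in the rate, so the user would prefer to spread its transmissions over all slots, including the busy ones. A buffer at the helper makes this possible. However, the user does not know whether the current busy period will end before the deadline. If it does not, the buffered data has to be computed locally at a very high CPU frequency. In this paper, we determine when the saving outweighs this risk, and by how much.

### A. Prior Works

*1) Offloading to opportunistic helpers:* You and Huang [2] designed offloading policies for a buffered helper whose CPU profile is known in advance, so that no data is ever stranded. Tao, You, Zhang and Huang [1] introduced the causal model studied here. It has a Markov helper, a Markov channel, and a *demand-computing* rule for stranded data. They solved the zero-buffer case exactly and proposed approximate policies for large and small buffers. They also introduced the *buffer gain* as an energy ratio, and observed in simulations that it grows with the deadline and saturates in the buffer size. We know of no earlier bound on this gain, and of no threshold result for it.

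*2) Stochastic control under deadline and storage constraints:* Without a buffer, the problem is one of deadline scheduling with monomial costs, solved for fading channels by Lee and Jindal [3] and Zafer and Modiano [4]. In such problems the optimal marginal cost is a martingale; see Ankirchner, Jeanblanc and Kruse [5]. The use of martingale multipliers in stochastic convex programs goes back to Rockafellar and Wets [6]. Our converse bounds start from these two ideas.

Minimization prophet inequalities [7], [8] also bound a ratio of optimal costs, but they compare controllers with different information. Both of our controllers are causal, and they differ in storage.

Last, a buffer that is emptied at random times resembles a battery that is fully recharged at random times. For the latter, Shaviv and Özgür [9] and Arafa, Baknina and Ulukus [10] showed that the optimal power decreases with the time since the last recharge. Our small-buffer policy borrows this structure. Those works treat long-run averages, where the risk at the deadline does not arise.

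### B. Contributions

Characterizing the buffer gain raises two issues.

- *(No closed form for the buffered optimum)* The gain depends on the value of a dynamic program that has no known explicit solution. An upper bound on the gain must cover every buffered policy.
- *(Rare but expensive demand-computing)* Stranded data can be negligible on average and still dominate the expected energy. It therefore cannot be replaced by its mean.

We address both issues by constructing a price for last-slot computing under which offloading in a busy slot is never profitable. The main results are the following.

1. *Arbitrary helper buffer:* For any finite-valued channel process independent of the helper, $\sqrt G\le1+6\varepsilon$. For a non-negatively correlated helper, $\sqrt G\le1+3\varepsilon$, and 3 is the best constant. Together with a lower bound, this shows that the worst-case gain tends to one for long deadlines if and only if $K^2q^{K-1}\to\infty$.

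2. *Large helper buffer:* For a stationary slow helper with fixed idle probability and a fixed ergodic two-state channel, we find the minimum energy up to an explicit error term, uniformly in $K$. It is attained to this accuracy by closing the buffer $2B\ln B$ slots before the deadline. In contrast, for $B\le K\le2B\ln B$, the large-buffer policy of [1] is worse than using no buffer by an unbounded factor.

3. *Small helper buffer:* In the same regime, let the deadline be at least of order $B\ln B$ and the buffer of order $BD/K$, where $D$ is the input-data size. We obtain the limiting gain in closed form, together with a policy that approaches it.

Sections II and III give the model and the problem. Sections IV–VI treat the three cases above. Section VII evaluates the formulas and Section VIII concludes. The proofs are in the Appendix.

## II. System Model

We use the model of [1] with continuously divisible data. A user must compute $D$ bits within $K\ge2$ slots, assisted by one helper with a $Q$-bit buffer.

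### A. Helper CPU Model

Let $C_k=1$ if the helper CPU is idle in slot $k$, and $C_k=0$ if it is busy.

**Assumption 1 (Helper CPU Dynamics).** The process $\{C_k\}$ is a time-homogeneous Markov chain with transition probabilities $P_{ij}$, an arbitrary initial distribution, and $q\triangleq P_{00}\in(0,1)$.

A *busy run* is a maximal sequence of consecutive busy slots in $\{1,\dots,K\}$. We write $q=e^{-1/B}$. The mean length $1/(1-q)$ of a busy period then lies between $B$ and $B+1$.

### B. Models of Local Computing and Computation Offloading

Computing $x_k$ bits locally in slot $k$ consumes energy $\alpha x_k^3$. Offloading $y_k$ bits over a channel with gain $H_k$ consumes $\lambda y_k^3/H_k$. We measure energy in units of $\alpha$ and put $a_k=\sqrt{\alpha H_k/\lambda}$, so that slot $k$ costs $x_k^3+y_k^3/a_k^2$.

**Assumption 2 (Channel Dynamics).** The process $\{H_k\}$ takes finitely many positive values and is independent of $\{C_k\}$.

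This includes the Gilbert–Elliott channel of [1], a Markov chain with a good gain $g$ and a bad gain $b$. We write $a_g\ge a_b$ for the corresponding values of $a_k$.

### C. Model of Opportunistic Computation Offloading

Let $L_k$ and $Q_k$ be the remaining and buffered data sizes at the start of slot $k$, with $L_1=D$ and $Q_1=0$. For $k<K$, the actions $x_k,y_k\ge0$ must satisfy

$$L_{k+1}=L_k-x_k-y_k\ge0,\qquad Q_{k+1}=(1-C_k)(Q_k+y_k)\le Q.$$

**Definition 1 (Demand-Computing [1]).** If $C_K=1$, the last action satisfies $x_K+y_K=L_K$. If $C_K=0$, then $y_K=0$ and $x_K=L_K+Q_K$.

Let $Z_k=\prod_{i=k}^K(1-C_i)$ indicate that the helper is busy from slot $k$ to the deadline. The *stranded data* $U=(1-C_K)Q_K$ satisfies

$$U=\sum_{k=1}^KZ_ky_k,\qquad \sum_{k=1}^K(x_k+y_k)=D+U,\qquad x_K\ge U.\tag{1}$$

## III. Problem Formulation

Let $\mathcal F_k$ be the history of helper and channel states up to and including slot $k$, and let $\mathsf E_k$ denote expectation given $\mathcal F_k$. In particular, $\mathsf E_kZ_k=(1-C_k)q^{K-k}$. A policy is *admissible* if $(x_k,y_k)$ is $\mathcal F_k$-measurable and meets the constraints of Section II-C. The minimum expected energy over admissible policies is

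$$\textbf{(P1)}\qquad J_Q=\min\ \mathsf E\sum_{k=1}^K\Big(x_k^3+\frac{y_k^3}{a_k^2}\Big).$$

**Definition 2 (Buffer Gain and Equivalent Deadline).** The buffer gain is $G_Q=J_0/J_Q\ge1$. The equivalent deadline is $N_Q=(D^3/J_Q)^{1/2}$.

Thus $N_Q$ is the number of slots that a user with no helper would need to reach the energy $J_Q$, and $G_Q=(N_Q/N_0)^2$.

We need the zero-buffer solution. Put $s_k=1+a_kC_k$ and $M_K=0$, and define by backward recursion

$$W_k=s_k+M_k,\qquad M_k=\big(\mathsf E_kW_{k+1}^{-2}\big)^{-1/2}\quad(k<K).$$

The next lemma restates [1, Theorem 1] for a general channel, together with standard consequences (cf. [5]).

**Lemma 1 (Zero-Buffer Optimum).** *For $Q=0$, the optimal policy is $x_k=L_k/W_k$ and $y_k=a_kC_kx_k$. Under this policy, $p_k\triangleq x_k^2$ is a martingale with $p_{k+1}=p_kM_k^2/W_{k+1}^2$. Moreover,*

$$J_0=D\,\mathsf Ep_1=\sum_{k=1}^K\mathsf E\big[s_kp_k^{3/2}\big],\qquad K\le N_0\le\sum_{k=1}^K\mathsf Es_k.\tag{2}$$

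*Proof:* See Appendix A.

## IV. Buffer Gain: Arbitrary Helper Buffer

In this section, only Assumptions 1 and 2 are in force. We first derive an inequality satisfied by every buffered policy, and then use it to bound the gain.

### A. Pricing the Stranded Data

A non-negative martingale $\{p_k\}$ can be read as the value of processing one bit in slot $k$. A stranded bit has to be processed again in slot $K$. If last-slot computing is given a high enough price $Y$, the expected charge for stranding cancels the value of offloading in a busy slot. The next lemma does this in the last $T$ slots and bounds the price that is needed. For an integer $1\le T\le K$, define

$$I_k=\begin{cases}1,&k\le K-T,\\ C_k,&k>K-T.\end{cases}\tag{3}$$

**Lemma 2 (Last-Slot Price).** *Let $\{p_k\}$ be any non-negative martingale, and put $r_k=\mathsf E_k[C_{k+1}p_{k+1}]$. There is a random variable $Y\ge p_K$ such that every admissible policy, for every $Q$, satisfies*

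$$D\,\mathsf Ep_1\le\sum_{k<K}\mathsf E[p_kx_k]+\mathsf E[Yx_K]+\sum_{k=1}^K\mathsf E[I_kp_ky_k].\tag{4}$$

*Furthermore, $\Delta\triangleq\mathsf E[Y^{3/2}-p_K^{3/2}]$ satisfies*

$$\Delta\le\sum_{k=K-T+1}^{K-1}q^{-(K-k)/2}\,\mathsf E\Big[(1-C_k)\big(p_k^{3/2}-(p_k-r_k)^{3/2}\big)\Big].\tag{5}$$

*Proof:* See Appendix B.

### B. Worst-Case Buffer Gain

Applying Lemma 2 to the martingale of Lemma 1 gives a bound in which neither the channel nor the buffer size appears.

**Theorem 1 (Sharp Bound on the Buffer Gain).** *Under Assumptions 1 and 2, let*

$$\varepsilon=\frac{q^{-(K-1)/2}-1}{K}.$$

*(a) For every buffer size, $\sqrt{G_Q}\le1+6\varepsilon$. If $P_{11}\ge P_{01}$, then*

$$\sqrt{G_Q}\le1+(1+\sqrt q+q)\,\varepsilon\le1+3\varepsilon.\tag{6}$$

*(b) For every $K$, $q$ and $P_{11}$, there are Gilbert–Elliott channels and initial states for which $\sqrt{G_D}$ exceeds any given number below $1+\varepsilon$.*

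*(c) The constant 3 in (6) cannot be replaced by a smaller absolute constant, even for a channel without fading.*

*Proof:* See Appendix C for (a) and Appendix D for (b) and (c).

Let $\Gamma(K,q)$ be the supremum of $G_Q$ over all the other parameters of the model.

**Corollary 1 (When a Buffer Can Help).** *We have $(1+\varepsilon)^2\le\Gamma(K,q)\le(1+6\varepsilon)^2$. Along any sequence of pairs $(K,q)$ with $K\to\infty$,*

$$\Gamma\to1\iff K^2q^{K-1}\to\infty,\qquad\Gamma\to\infty\iff K^2q^{K-1}\to0.$$

*Moreover, $G_Q\le(1+3/\ln B)^2$ whenever $K\le2B\ln B$.*

*Proof:* The equivalences follow from $\varepsilon=(K^2q^{K-1})^{-1/2}-1/K$. For the last claim, $\varepsilon\le(e^{K/(2B)}-1)/K$. This bound increases with $K$ and is less than $1/(2\ln B)$ at $K=2B\ln B$. ∎

**Remark 1 (Many Busy Periods Are Not Enough).** One might expect a buffer to help as soon as the deadline spans many busy periods. Corollary 1 shows otherwise. For $K=B\ln B$, a busy helper stays busy for the whole task with probability only about $1/B$. Yet as $B\to\infty$, no buffer saves a fixed fraction of the energy on any channel.

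## V. Buffer Gain: Large Helper Buffer

In this section, we take $Q\ge D$ and show that, for a fixed channel, $2B\ln B$ is the deadline at which the gain appears.

**Assumption 3 (Slow Helper).** Both chains start in their stationary distributions. The channel is a fixed Gilbert–Elliott channel with $|P_{gg}+P_{bb}-1|<1$. The idle probability $\pi=\Pr(C_k=1)\in(0,1)$ is fixed, so that $P_{10}=(1-q)(1-\pi)/\pi$, and $B$ is sufficiently large.

We write $\bar a=\mathsf Ea_k$ and $A=1+a_g$. The symbol $c$ denotes a positive constant that may change from line to line and depends only on $\pi$ and the law of $\{a_k\}$.

### A. Guard-Interval Policy

Define the *guard length*

$$T^*=\min\{K,\lceil2B\ln B\rceil\}.$$

**Definition 3 (Guard-Interval Policy).** Take $I_k$ from (3) with $T=T^*$, and let

$$w_k=\mathsf E_k\sum_{i=k}^K(1+a_iI_i),\qquad\xi_k=L_k/w_k.$$

In slot $k$, the user computes $\xi_k$ bits locally and offloads $a_kI_k\xi_k$ bits. In slot $K$, it also computes the stranded data.

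The user thus treats the helper as dedicated until $T^*$ slots remain, and afterwards offloads only in idle slots. Each $w_k$ is a combination of geometric sums that depends only on $(C_k,H_k)$. Re-solving against conditional means in this way is a standard device, and so is its logarithmic loss (see, e.g., [11]). The new element is the guard length and its optimality.

**Theorem 2 (Minimum Energy for a Large Buffer).** *Under Assumption 3, let*

$$\bar N=(1+\bar a)K-(1-\pi)\,\bar a\,T^*.$$

*For all $K\ge2$ and $Q\ge D$,*

$$\bar N-c\,(B\ln\ln B+\ln K)\le N_Q\le\bar N+3B,\tag{7}$$

*and the guard-interval policy achieves the lower bound. Without a buffer,*

$$(1+\pi\bar a)K-c\,B\ln(2+K/B)\le N_0\le(1+\pi\bar a)K.\tag{8}$$

*Proof:* See Appendix E.

**Corollary 2 (Deadline Threshold).** *Under Assumption 3, let $B\to\infty$ with $K/(B\ln B)\to\kappa\in[0,\infty]$. Put*

$$\eta=\begin{cases}0,&\kappa\le2,\\(1-\pi)(1-2/\kappa),&\kappa>2.\end{cases}\tag{9}$$

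*Then, for $Q\ge D$,*

$$G_Q\to\Big(1+\frac{\eta\bar a}{1+\pi\bar a}\Big)^2.$$

*Proof:* For $\kappa>0$, the error terms in (7) and (8) are $o(K)$. For $\kappa=0$, apply Corollary 1. ∎

**Remark 2 (Origin of the Threshold).** A typical busy run buffers about $B$ slots' worth of data, which saves energy of order $B$. Computing the same data in one slot costs order $B^3$. With $n$ slots left, stranding has probability $e^{-n/B}$. The saving and the expected cost balance at $n=2B\ln B$.

### B. Comparison with the Approximate Policy

The large-buffer policy of [1, Theorem 2] uses $V_k=(1-C_k)q^{K-k}$ and sets

$$x_k=\frac{L_k+V_kQ_k}{\widetilde W_k},\qquad y_k=a_k\sqrt{1-V_k}\,x_k,$$

where $\widetilde W_k=1+a_k(1-V_k)^{3/2}+(\mathsf E_k\widetilde W_{k+1}^{-2})^{-1/2}$ and the last term is absent for $k=K$. It is derived by replacing the stranded data with its conditional mean. It performs well in the simulations of [1], where busy periods last about three slots, but it fails for a slow helper.

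**Proposition 1 (Cost of Averaging the Stranded Data).** *Under Assumption 3, let $K\ge\max\{B,4A\}$. Any admissible policy that follows the above rule whenever the rule is feasible has expected energy at least $cK^2q^{K-1}J_0$.*

*Proof:* See Appendix F.

The factor is of order $K^2$ at $K=\lceil B\rceil$. Since $K^2q^K$ is log-concave in $K$, it is at least $\min\{B^2/e,\,4\ln^2B\}$ throughout $B\le K\le2B\ln B$.

## VI. Buffer Gain: Small Helper Buffer

In this section, the buffer is of order $BD/K$, which is the amount of data handled during one busy period. The buffer may then fill before a busy run ends, so the user must also decide how quickly to fill it.

For $\theta>0$, define the profile

$$\varphi(t)=\sqrt{(1-e^{t-\theta})^+},\qquad t\ge0.$$

With $v=\sqrt{1-e^{-\theta}}$, integration by the substitution $u=\varphi(t)$ gives

$$F(\theta)\triangleq\int_0^\infty\varphi\,dt=2(\operatorname{artanh}v-v),\qquad f(\theta)\triangleq\int_0^\infty e^{-t}\varphi\,dt=v-(1-v^2)\operatorname{artanh}v.$$

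Given a normalized buffer size $\omega>0$ and $\eta$ from (9), choose $\theta$ and $\mu$ such that

$$\mu=1+\pi\bar a+\eta\bar af(\theta),\qquad\bar aF(\theta)=\omega\mu.\tag{10}$$

A solution exists because $F$ increases continuously from $0$ to $\infty$, while $f$ is continuous and lies in $[0,1]$. Any solution may be used.

For a busy slot $k$, let $\tau_k$ be the number of earlier slots in the same busy run. Define

$$\psi_k=\begin{cases}1,&C_k=1,\\ \varphi(\tau_k/B),&C_k=0,\ k\le K-T^*,\\0,&C_k=0,\ k>K-T^*.\end{cases}$$

**Definition 4 (Tapered Policy).** Fix $\delta\in(0,1)$, and put $K'=\lfloor(1-\delta)K\rfloor$ and $x=D/(\mu K)$. In each slot $k\le K'$, the user computes $x$ bits locally and offloads $a_k\psi_kx$ bits. In a busy slot, the offloaded amount is truncated to the free buffer space. If fewer bits remain than these amounts require, both are scaled down to finish the data. The remaining $L_{K'+1}$ bits are computed locally at a constant rate in slots $K'+1,\dots,K-1$. Slot $K$ handles only stranded data.

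**Theorem 3 (Limiting Gain for a Small Buffer).** *Under Assumption 3, let $B\to\infty$ with*

$$\frac K{B\ln B}\to\kappa\in(0,\infty],\qquad\frac{QK}{BD}\to\omega\in(0,\infty).$$

*Then, with $\eta$, $\theta$ and $\mu$ given by (9) and (10),*

$$\frac{K^2J_Q}{D^3}\to\frac{1-\eta\omega e^{-\theta}}{\mu^2},\qquad G_Q\to\frac{\mu^2}{(1+\pi\bar a)^2\,(1-\eta\omega e^{-\theta})}.\tag{11}$$

*The expected energy of the tapered policy, normalized in the same way, asymptotically exceeds the first limit by at most $A^3\delta$.*

*Proof:* See Appendix G.

**Remark 3 (Buffer Dimensioning).** Since $F(\theta)\le\theta$ and $\mu\ge1$, (10) gives $\omega\le\bar a\theta$. Hence $f\to1$ and $\omega e^{-\theta}\to0$ as $\omega\to\infty$, and (11) tends to the gain in Corollary 2. A large constant multiple of $BD/K$ therefore captures almost all of the gain, although it is a vanishing fraction of $D$.

**Remark 4 (Early Demand-Computing).** The logarithm in the threshold is caused by the last-slot rule. Suppose that the user may instead take back the buffered data after slot $K'$. This adds at most $Q=o(D)$ bits to the final phase of the tapered policy, and nothing is stranded. The achievability proof in Appendix G then needs no guard interval, and it yields the energy in (11) with $\eta=1-\pi$ whenever $K/B\to\infty$.

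## VII. Numerical Results and Discussions

The numbers in this section are evaluations of the formulas above, not simulations.

### A. Effects of the Deadline

Consider a helper with $B=100$ and $P_{11}\ge P_{01}$. By (6), the gain is below $1.06$ for $K=200$ and below $1.14$ for $K=500$, whatever the channel and buffer size. For $K=2000$, Theorem 1(b) gives channels on which the gain exceeds $140$.

### B. Effects of the Buffer Size

The energy parameters, channel and stationary idle probability used in [1] correspond to $\bar a\approx2.024$ and $\pi=0.6$. For a slow helper with these values and $\kappa=\infty$, the limiting gains are as follows.

| Normalized buffer size $\omega$ | 0.161 | 0.476 | 0.853 | 2.255 | large buffer |
|---|---|---|---|---|---|
| Limiting gain | 1.17 | 1.41 | 1.61 | 1.84 | 1.86 |

For a large buffer, the limiting gain falls to $1.40$ at $\kappa=4$ and to $1$ at $\kappa=2$. Near the threshold, the relative error allowed by (7) is of order $\ln\ln B/\ln B$, so these limits may be approached slowly. Theorem 1 involves no limit.

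## VIII. Concluding Remarks

We have bounded the gain from a helper buffer in terms of the deadline and the busy-to-busy probability alone. The bound on $\sqrt G-1$ is tight up to a constant factor for all values of these two parameters, and its constant is optimal for non-negatively correlated helpers. For a slow helper and a fixed channel, the gain appears at a deadline of $2B\ln B$ slots, and a guard interval of that length is asymptotically optimal.

Three questions remain open. The first is the exact value of $\Gamma(K,q)$ for finite $K$. The second is whether the term $B\ln\ln B$ in (7) is necessary. The third is the form of the threshold for heavy-tailed busy periods, where the risk of stranding grows with the age of the run.

## Appendix

### A. Proof of Lemma 1

For positive $b_i$, the minimum of $\sum_iz_i^3/b_i^2$ over $z_i\ge0$ with $\sum_iz_i=L$ is $L^3/(\sum_ib_i)^2$. It is attained when $z_i$ is proportional to $b_i$. Apply this to the locally computed, offloaded and postponed data, with weights $1$, $a_kC_k$ and $M_k$, omitting any option of weight zero. Backward induction gives the cost-to-go $L_k^3/W_k^2$ and the stated policy.

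Under this policy $L_{k+1}=M_kx_k$. Hence $p_{k+1}=p_kM_k^2/W_{k+1}^2$, and $\mathsf E_kp_{k+1}=p_k$. The total cost is $D^3\mathsf EW_1^{-2}=D\,\mathsf Ep_1$, and slot $k$ costs $s_kp_k^{3/2}$. Computing everything locally gives $N_0\ge K$. Finally, Hölder's inequality gives

$$D=\sum_k\mathsf E[x_k+C_ky_k]\le J_0^{1/3}\Big(\sum_k\mathsf Es_k\Big)^{2/3},$$

which is the upper bound on $N_0$. ∎

### B. Proof of Lemma 2

Define

$$Y_k=p_K+\sum_{i=k}^{K-1}q^{-(K-i)}r_i,\qquad Y=p_K+\sum_{i=K-T+1}^{K-1}Z_i\,q^{-(K-i)}r_i.$$

We first show that

$$\mathsf E_k[Z_kY_k]=(1-C_k)p_k.\tag{12}$$

This is clear for $k=K$. If it holds for $k+1$, then $Z_k=(1-C_k)Z_{k+1}$ gives

$$\mathsf E_k[Z_kY_{k+1}]=(1-C_k)\,\mathsf E_k[(1-C_{k+1})p_{k+1}]=(1-C_k)(p_k-r_k).\tag{13}$$

Adding $\mathsf E_k[Z_k]\,q^{-(K-k)}r_k=(1-C_k)r_k$ proves (12).

Next, multiply the middle identity of (1) by $p_K$ and add the non-negative quantity $(Y-p_K)(x_K-U)$. This gives

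$$Dp_K\le p_K\sum_{k<K}x_k+Yx_K+\sum_{k=1}^K(p_K-YZ_k)\,y_k.$$

Take expectations, conditioning the terms of slot $k$ on $\mathcal F_k$. For $k\le K-T$, use $YZ_k\ge0$. For $k>K-T$, note that $Z_k$ is non-decreasing in $k$, so that $YZ_k\ge Y_kZ_k$. Then (12) gives $\mathsf E_k[p_K-YZ_k]\le C_kp_k$. This proves (4).

The same monotonicity of $Z_k$ gives the telescoping identity

$$Y^{3/2}-p_K^{3/2}=\sum_{k=K-T+1}^{K-1}Z_k\big(Y_k^{3/2}-Y_{k+1}^{3/2}\big).$$

Fix $k$ and put $V=q^{K-k}$. Condition on a history $\mathcal F_k$ with $C_k=0$, and on the event $Z_k=1$, which has conditional probability $V$. Then $Y_k-Y_{k+1}=r_k/V$ is constant, and $Y_{k+1}$ has mean $(p_k-r_k)/V$ by (13). For $d\ge0$, the function $z\mapsto(z+d)^{3/2}-z^{3/2}$ is concave on $z\ge0$. Jensen's inequality therefore yields

$$\mathsf E_k\big[Z_k(Y_k^{3/2}-Y_{k+1}^{3/2})\big]\le(1-C_k)\,V\Big[\Big(\frac{p_k}V\Big)^{3/2}-\Big(\frac{p_k-r_k}V\Big)^{3/2}\Big].$$

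Summing over $k$ proves (5). ∎

### C. Proof of Theorem 1(a)

Apply Lemma 2 with $T=K$ and the martingale of Lemma 1 to an optimal policy for buffer size $Q$. By (2), (4) and Hölder's inequality,

$$J_0\le J_Q^{1/3}\Big(\sum_k\mathsf E[s_kp_k^{3/2}]+\Delta\Big)^{2/3}=J_Q^{1/3}(J_0+\Delta)^{2/3}.$$

Equivalently,

$$\sqrt{G_Q}\le1+\Delta/J_0.\tag{14}$$

To bound $\Delta$, note that $W_k$ and $M_k$ depend only on $C_k$ and $H_1,\dots,H_k$. Write $W_k(i)$ and $M_k(i)$ for their values when $C_k=i$. For fixed $k<K$, let

$$u_j=\mathsf E\big[W_{k+1}(j)^{-2}\mid H_1,\dots,H_k\big].$$

By independence, $M_k(i)^{-2}=P_{i0}u_0+P_{i1}u_1$. On the event $C_k=0$, Lemma 1 gives

$$\frac{p_k-r_k}{p_k}=\frac{qu_0}{qu_0+(1-q)u_1}.\tag{15}$$

*Case $P_{11}\ge P_{01}$.* We have $W_K(1)\ge W_K(0)$. If $W_{k+1}(1)\ge W_{k+1}(0)$, then $u_1\le u_0$, hence $M_k(1)\ge M_k(0)$ and $W_k(1)\ge W_k(0)$. Thus $u_1\le u_0$ in every slot, and the ratio (15) is at least $q$. By (5),

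$$\Delta\le(1-q^{3/2})\sum_{k=1}^K\beta_ke_k,$$

where $e_k=\mathsf Ep_k^{3/2}$, $\beta_k=q^{-(K-k)/2}$ for $k<K$, and $\beta_K=0$.

The sequence $\beta_k$ is decreasing. The sequence $e_k$ is non-decreasing because $\{p_k\}$ is a martingale, and $\sum_ke_k\le J_0$ by (2). Chebyshev's sum inequality gives

$$\frac\Delta{J_0}\le\frac{1-q^{3/2}}K\sum_{n=1}^{K-1}q^{-n/2}=(1+\sqrt q+q)\,\varepsilon.\tag{16}$$

With (14), this proves (6).

*Case $P_{11}<P_{01}$.* Here $P_{1j}\le P_{0j}/q$ for both values of $j$. Hence $M_k(1)\ge\sqrt q\,M_k(0)$ and $W_k(1)\ge\sqrt q\,W_k(0)$ in every slot, so $u_1\le u_0/q$. The ratio (15) is then at least $q^2/(q^2+1-q)\ge q^2$. The argument above applies with $1-q^3\le2(1-q^{3/2})$ in place of $1-q^{3/2}$, and gives $\Delta/J_0\le6\varepsilon$. ∎

### D. Proof of Theorem 1(b) and (c)

*Part (b).* Start with a busy helper and a good channel, and let the channel be bad in all later slots. By (2), $N_0\le K(1+a_b)$.

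Put $x=D/(K(1+\varepsilon))$, and note that $K(1+\varepsilon)=K-1+q^{-(K-1)/2}$. With a buffer, compute $x$ bits locally in each of the first $K-1$ slots, and offload $y_1=q^{-(K-1)/2}x$ bits in the first slot. This uses all the data. The expected energy is

$$(K-1)x^3+q^{K-1}y_1^3+\frac{y_1^3}{a_g^2}=\frac{D^3}{K^2(1+\varepsilon)^2}+\frac{y_1^3}{a_g^2}.$$

Letting $a_g\to\infty$ and $a_b\to0$ proves (b).

*Part (c).* Take $a_k\equiv1$, $C_1=0$, $P_{11}=P_{01}=1-q$ and $Q=D$. Let $B=n^2$ and $K=\gamma B$, where $\gamma$ is a fixed multiple of 4 and the integer $n$ tends to infinity. Put $x=D/K$. The expected number of idle slots is at most $\gamma$, so (2) gives

$$J_0\ge\frac{D^3}{(K+\gamma)^2}\ge x^3(K-2\gamma).$$

Consider the following buffered policy. When a busy run starts in a slot $j\le K/2$, offload $xq^{-(K-j)/2}/n$ bits in each of its first $n$ slots, for as long as it lasts. Offload nothing else, and let $xS$ be the total offloaded. Compute $x$ bits locally in each of the first $3K/4$ slots, and spread the remainder evenly over the next $m=K/4-1$ slots. Since $S\le Ke^{\gamma/2}/n$, the policy is admissible for large $n$.

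A run starts in slot 1 with probability one, and in each slot $j\ge3$ with probability $q(1-q)$. Therefore

$$\sigma\triangleq\sum_{j\le K/2}\Pr(\text{a run starts at }j)\,q^{-(K-j)/2}\ \to\ e^{\gamma/2}+\int_0^{\gamma/2}e^{(\gamma-t)/2}dt=3e^{\gamma/2}-2e^{\gamma/4}.$$

We have $\mathsf ES\ge q^n\sigma=\sigma-o(1)$. Also $\mathsf ES^2=O(1)$, because $S$ is at most $e^{\gamma/2}$ times the number of runs, and this number is at most one plus a binomial variable of mean at most $\gamma$.

In units of $x^3$, the expected energy has three parts.

- Local computing before slot $K$ costs $3K/4+m\,\mathsf E\big(1+(1-S)/m\big)^3\le K+2-3\sigma+o(1)$.
- Transmission costs at most $Ke^{3\gamma/2}/n^3=o(1)$.
- A run that starts at $j$ reaches the deadline with probability $q^{K-j}$ and then costs $q^{-3(K-j)/2}$. Demand-computing therefore costs $\sigma$.

Hence $J_D\le x^3(K+2-2\sigma+o(1))$, and so $K(\sqrt{G_D}-1)\ge\sigma-\gamma-1-o(1)$. Since $K\varepsilon\to e^{\gamma/2}-1$,

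$$\liminf_{n\to\infty}\frac{\sqrt{G_D}-1}{\varepsilon}\ge\frac{3e^{\gamma/2}-2e^{\gamma/4}-\gamma-1}{e^{\gamma/2}-1}.$$

The right side tends to 3 as $\gamma\to\infty$. ∎

### E. Proof of Theorem 2

*1) Upper bounds.* The upper bound in (8) follows from (2). For (7), apply Lemma 2 with $p_k\equiv1$ and $T=T^*$. On the event $C_k=0$ we have $r_k=1-q$. Summing the geometric series as in (16) gives $\Delta\le3q^{-(T^*-1)/2}\le3B$. Thus every admissible policy satisfies

$$D\le\sum_{k<K}\mathsf Ex_k+\mathsf E[Yx_K]+\sum_k\mathsf E[I_ky_k],\qquad\mathsf EY^{3/2}\le1+3B.\tag{17}$$

Since $K+\sum_k\mathsf E[a_kI_k]=\bar N$, Hölder's inequality gives $D\le J_Q^{1/3}(\bar N+3B)^{2/3}$, as required.

*2) Fluctuations of $w_k$.* We analyze the policy of Definition 3 with guard length $T\in\{T^*,K\}$. For $T=K$ it uses no buffer. Put

$$\bar N_T=\mathsf Ew_1=(1+\bar a)K-(1-\pi)\bar aT,\qquad R=\ln K+B\ln(2+T/B).$$

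The second eigenvalues of the two chains are $\rho_H=P_{gg}+P_{bb}-1$ and $\rho_C=1-(1-q)/\pi\in(0,q)$. With $n=K-k$, independence gives

$$w_{k+1}=n+\sum_{i>k}\mathsf E[a_i\mid H_{k+1}]\;\mathsf E[I_i\mid C_{k+1}]\ \in[n,An].$$

Changing $H_{k+1}$ changes this quantity by at most $A/(1-|\rho_H|)$. Changing $C_{k+1}$ affects only the terms with $i>K-T$, and changes it by at most $A\min\{n,B+1\}\,q^{(n-T)^+}$. The helper switches state in a given slot with probability at most $c/B$. Comparing $w_{k+1}$ with its value when neither chain switches, we obtain

$$\operatorname{Var}(w_{k+1}\mid\mathcal F_k)\le c\,d_n,\qquad d_n\triangleq1+\frac{\min\{n,B\}^2}B\,q^{(n-T)^+}.$$

Splitting the sums at $n=B$ and $n=T+B$ shows that

$$\sum_{n=1}^{K-1}\frac{d_n}{n^2}\le c,\qquad\sum_{n=1}^{K-1}\frac{d_n}n\le cR.\tag{18}$$

*3) Energy apart from stranded data.* Let $\bar w_k=\mathsf E_kw_{k+1}=w_k-(1+a_kI_k)$ and $\zeta_k=w_{k+1}/\bar w_k$. Then $L_{k+1}=\bar w_k\xi_k\ge0$ and $\xi_{k+1}=\xi_k/\zeta_k$. As $w_K=1+a_KC_K$, the policy is admissible.

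We have $\zeta_k\ge1/A$ and $\mathsf E_k\zeta_k=1$. A second-order Taylor bound gives

$$\mathsf E_k\zeta_k^{-j}\le1+c\,d_n/n^2,\qquad j=2,3.$$

Taking $j=3$ and using (18) with $\xi_1\le D/K$, we get

$$\mathsf E\xi_k^3\le c\,(D/K)^3\quad\text{for all }k.\tag{19}$$

Let $\Phi_k=w_k\xi_k^3$. Apart from stranded data, slot $k$ costs $(1+a_kI_k)\xi_k^3$, which equals $\Phi_K$ for $k=K$. For $k<K$,

$$(1+a_kI_k)\xi_k^3+\mathsf E_k\Phi_{k+1}-\Phi_k=\bar w_k\xi_k^3\big(\mathsf E_k\zeta_k^{-2}-1\big)\le c\,\xi_k^3\,d_n/n.$$

By (18) and (19), these costs total at most $\mathsf E\Phi_1+cR(D/K)^3$ in expectation. Step 2 also gives $|w_1-\bar N_T|\le cB$. Since $w_1\ge K$,

$$\mathsf E\Phi_1=D^3\,\mathsf Ew_1^{-2}\le D^3/\bar N_T^2+cB(D/K)^3.$$

*4) Stranded data.* If $T=K$, then $U=0$. Otherwise $q^T\le B^{-2}$. Minkowski's inequality, (1) and (19) then give

$$\|U\|_3\le A\sum_{k\le K-T}q^{(K-k)/3}\|\xi_k\|_3\le c\,Bq^{T/3}\frac DK\le c\,B^{1/3}\frac DK.$$

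The additional energy in slot $K$ is at most $\mathsf E(\xi_K+U)^3\le cB(D/K)^3$.

Since $\bar N_T\le AK$, the total energy is at most $(D^3/\bar N_T^2)(1+cR/\bar N_T)$. The inequality $(1+z)^{-1/2}\ge1-z/2$ shows that the policy achieves an equivalent deadline of at least $\bar N_T-cR$. For $T=T^*$ we have $R\le c(B\ln\ln B+\ln K)$, which proves (7). For $T=K$ we have $R\le cB\ln(2+K/B)$, which proves (8). ∎

### F. Proof of Proposition 1

Backward induction gives $K-k+1\le\widetilde W_k\le A(K-k+1)$. Consider the event that all $K$ slots are busy, which has probability $(1-\pi)q^{K-1}$.

For $k\le K/(4A)$, the bound $L_k+V_kQ_k\le D$ shows that the rule prescribes $x_k+y_k\le2AD/K$. The rule is therefore feasible in these slots, and $L_k\ge D/2$. Moreover $V_k\le e^{-3/4}<1/2$, so $y_k\ge a_bD/(3AK)$.

There are at least $K/(8A)$ such slots, and all the data offloaded in them is stranded. Thus $U\ge a_bD/(24A^2)$ on this event, and the expected energy is at least $cq^{K-1}D^3$. The claim follows from $J_0\le D^3/K^2$. ∎

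### G. Proof of Theorem 3

In this proof, implied constants may also depend on $\omega$ and $\theta$. Note that $K/B\to\infty$ and $(1-\pi)(K-T^*)/K\to\eta$.

*1) Mean values.* For $0\le i<k-1$, stationarity gives $\Pr(C_k=0,\ \tau_k=i)=(1-\pi)(1-q)q^i$. Since $\varphi$ vanishes beyond $\theta$, a Riemann-sum approximation yields

$$\frac1K\sum_k\mathsf E\psi_k^j\to\pi+\eta\int_0^\infty e^{-t}\varphi^j\,dt,\qquad j=1,3.$$

The identity $e^{-t}\varphi^3=(e^{-t}-e^{-\theta})\varphi$ and (10) then give

$$\frac1K\sum_k\mathsf E[1+a_k\psi_k]\to\mu,\qquad\frac1K\sum_k\mathsf E[1+a_k\psi_k^3]\to\nu\triangleq\mu\,(1-\eta\omega e^{-\theta}).\tag{20}$$

In particular, $\nu\ge1$. We must show that $K^2J_Q/D^3\to\nu/\mu^3$.

*2) Converse.* Fix an admissible policy and a slot $j\le K-T^*$. If a busy run starts at $j$ and lasts through slot $K-T^*$, then $\sum_{k=j}^{K-T^*}y_k\le Q$. Take expectations on this event, condition the term $y_k$ on $\mathcal F_k$, and divide by $q^{K-T^*-j}$. This gives

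$$\sum_{k=j}^{K-T^*}q^{-(k-j)}\,\mathsf E\big[y_k;\ C_k=0,\ \tau_k=k-j\big]\le Q\Pr(\text{a run starts at }j).$$

Summing over $j$,

$$\sum_{k\le K-T^*}\mathsf E\big[(1-C_k)e^{\tau_k/B}y_k\big]\le Q\big(1+(K-T^*)(1-\pi)(1-q)\big)=(\eta\omega+o(1))D.$$

In a busy slot $k\le K-T^*$ we have $I_k=1\le\psi_k^2+e^{\tau_k/B-\theta}$. In every other slot, $I_k=\psi_k^2$. Substituting into (17),

$$\big(1-\eta\omega e^{-\theta}-o(1)\big)D\le\sum_{k<K}\mathsf Ex_k+\mathsf E[Yx_K]+\sum_k\mathsf E[\psi_k^2y_k].$$

For an optimal policy, Hölder's inequality and (20) bound the right side by $J_Q^{1/3}(\nu K+3B+o(K))^{2/3}$. The left side equals $(\nu/\mu-o(1))D$. Hence $\liminf K^2J_Q/D^3\ge\nu/\mu^3$.

*3) Achievability.* Consider the tapered policy. By (20), the first $K'$ slots have expected energy at most

$$x^3(\nu K+o(K))=\Big(\frac\nu{\mu^3}+o(1)\Big)\frac{D^3}{K^2}.$$

To bound the data left after slot $K'$, we use two estimates. Both rely on the summability of the channel covariances, which gives $\operatorname{Var}(\sum_kz_ka_k)\le c\sum_kz_k^2$ for deterministic $z_k$.

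First, let $X=x\sum_{k=1}^K(1+a_k\psi_k)$. Given the helper path, the variance of $\sum_ka_k\psi_k$ is $O(K)$. Each $\psi_l$ depends only on the helper states in slots $l-\lceil\theta B\rceil,\dots,l$. Therefore

$$|\operatorname{Cov}(\psi_k,\psi_l)|\le q^{(l-k-\lceil\theta B\rceil)^+},\qquad k\le l,$$

and $\operatorname{Var}(\sum_k\psi_k)=O(KB)=o(K^2)$. With (20), this gives $\mathsf E|X-D|=o(D)$.

Second, condition on the helper path and consider one busy run. Its nominal offloaded amount $x\sum a_k\psi_k$ has mean at most $x\bar a(BF(\theta)+1)=Q+o(xB)$, by (10). Its standard deviation is $O(x\sqrt B)$. Its expected excess over $Q$ is therefore $o(xB)$, uniformly over runs. The expected number of runs is $O(K/B)$, so the total excess $X'$ over all runs satisfies $\mathsf EX'=o(D)$.

The slots after $K'$ contribute at most $Ax(K-K')\le(A\delta+o(1))D$ to $X$. Hence

$$L_{K'+1}\le(A\delta+o(1))D+|X-D|+X'.$$

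Since also $L_{K'+1}\le D$, we get $\mathsf EL_{K'+1}^3\le((A\delta)^3+o(1))D^3$. The final phase lasts $(\delta+o(1))K$ slots, so it costs at most $(A^3\delta+o(1))D^3/K^2$.

Last, $U\le Q$, and $U>0$ requires both $T^*<K$ and $Z_{K-T^*}=1$. This has probability at most $B^{-2}$. Thus

$$\mathsf EU^3\le Q^3/B^2=O(BD^3/K^3)=o(D^3/K^2).$$

Adding the three contributions proves the claim about the tapered policy. Letting $\delta\to0$ gives the first limit in (11), and (8) then gives the second. ∎

## References

[1] Y. Tao, C. You, P. Zhang, and K. Huang, "Stochastic control of computation offloading to a helper with a dynamically loaded CPU," arXiv:1802.10011, 2018.

[2] C. You and K. Huang, "Exploiting non-causal CPU-state information for energy-efficient mobile cooperative computing," arXiv:1704.04595, 2017.

[3] J. Lee and N. Jindal, "Delay constrained scheduling over fading channels: Optimal policies for monomial energy-cost functions," arXiv:0809.5009, 2008.

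[4] M. Zafer and E. Modiano, "Delay constrained energy efficient data transmission over a wireless fading channel," in *Proc. Inf. Theory Appl. Workshop*, 2007, pp. 289–298.

[5] S. Ankirchner, M. Jeanblanc, and T. Kruse, "BSDEs with singular terminal condition and control problems with constraints," arXiv:1305.6541, 2013.

[6] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Study*, vol. 6, 1976.

[7] J. Qin, S. Vardi, and A. Wierman, "Minimization fractional prophet inequalities for sequential procurement," *Math. Oper. Res.*, pp. 928–947, 2024.

[8] H. Li and X. Wu, "Minimization prophet inequality with bounded costs," arXiv:2609.06464, 2026.

[9] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353, 2015.

[10] A. Arafa, A. Baknina, and S. Ulukus, "Online fixed fraction policies in energy harvesting communication systems," *IEEE Trans. Wireless Commun.*, vol. 17, no. 5, 2018.

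[11] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Oper. Res.*, vol. 62, no. 5, 2014.
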